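\documentclass[onecolumn]{autart}

\usepackage{amsmath, amsfonts, amssymb}

\newcommand*{\mb}[1]{\mathbf{#1}}
\newcommand*{\mc}[1]{\mathcal{#1}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\spn}{\operatorname{span}}
\newenvironment{proof}{\textbf{Proof:} }{\hfill$\square$}

\begin{document}

\begin{frontmatter}

\title{Sharp Worst-case Rates of Safe-guarded Anderson Acceleration for the
Fenchel Dual Gradient Method over Time-varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much of its safe-guard is needed by the Fenchel dual
gradient method with Anderson acceleration (FDGM-AA) of Liu and Wu, for strongly
convex consensus problems over $B$-connected networks. In its function-value
form, the safe-guard accepts a step on an edge if the decrease is at least $c_1$
times the squared gradient mismatch and at least $c_2$ times the squared step
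length. The second requirement blocks long steps, but the known $O(1/k)$ bound
grows like $1/c_2$ and says nothing at $c_2=0$. Let $L$ be the dual smoothness
constant, $R_0$ the diameter of the initial dual level set, and $\sigma$ a lower
bound on the weight that each node gives to its own iterate. For $c_2\in[0,L]$
and $\sigma\in[0,1/2]$, with the other parameters fixed, we prove that the dual
error is
\[
O\Big(LR_0^2\big/\big(k^{1/3}+(\sigma+\sqrt{c_2/L})\,k\big)\Big).
\]
For every horizon $k$ and every memory size $m\ge2$, we construct a six-node
instance on which FDGM-AA attains this order. Thus a positive self-weight makes
the step-length requirement unnecessary, while with neither of the two the
worst-case rate is $\Theta(k^{-1/3})$, slower than without acceleration. For
$m=2$ and $\sigma=c_2=0$, we also give one fixed problem on which the dual error
is $\Omega(k^{-1/3}/\log^2k)$ and the dual iterates do not converge.
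\end{abstract}

\end{frontmatter}

\section{Introduction}

Distributed optimization lets the nodes of a network minimize a sum of private
objectives by exchanging messages with their neighbors. When the links change
over time, a natural design is to let every active link improve a two-node
subproblem. One expects that solving these subproblems more accurately can only
help. This paper shows that the worst-case rate can become polynomially slower,
and quantifies what is needed to prevent it.

Several methods of this type have rate guarantees over time-varying networks.
Weighted gradient methods for resource allocation are analyzed in
\cite{LdF,DoanOlshevsky}, and the Fenchel dual gradient method (FDGM)
\cite{WuLu} solves constrained consensus problems with dual error $O(1/k)$. Liu
and Wu \cite{LiuWu} recently replaced the gradient step on each edge by Anderson
acceleration (AA) \cite{Anderson}, which gives FDGM-AA. Some safe-guard is
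needed, since pure AA can cycle on a smooth strongly convex function \cite{MaiJ};
see \cite{BianLi,Quartz} for further examples. In the centralized setting it is
enough to ask for a decrease proportional to the squared gradient \cite{MaiJ}.
The safe-guard of \cite{LiuWu} also asks for a decrease of $c_2$ times the squared
step length, and yields an $O(1/k)$ dual bound whose constant is of order $1/c_2$.
Other recent work on the limits of AA \cite{Jia,LermanZhang} concerns a single
fixed-point map. To our knowledge, \cite{LiuWu} contains the only published rate
for FDGM-AA, and no lower bound is available.

The step-length requirement limits how far the results of \cite{LiuWu} can be
improved. It rejects the long steps by which extrapolation gains on
ill-conditioned problems (Proposition~\ref{prop:limit}), so one would like to make
$c_2$ small or zero. Finding the price of doing so raises two difficulties. The
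analysis of \cite{LiuWu} controls the change of the gradients through the step
lengths, which are no longer small. Moreover, a lower bound cannot choose its
steps freely, because they must come from the constrained least-squares problem
inside FDGM-AA.

The contributions are three-fold. All of them assume strongly convex local
objectives and $B$-connected networks, and concern the function-value form of the
safe-guard (see Remark~\ref{rem:cheap} for the cheaper form). Below, $L$ is the
dual smoothness constant and $\sigma$ is a lower bound on the self-weights.
\begin{enumerate}
\item For $c_2\in[0,L]$, with the other parameters fixed, the dual error is
$O\big(1/(k^{1/3}+(\sigma+\sqrt{c_2/L})k)\big)$ under any extrapolation rule
(Theorem~\ref{thm:upper}). This improves the factor $1/c_2$ to $1/\sqrt{c_2}$,
covers $c_2=0$, and gives $O(1/k)$ without any step-length requirement when
$\sigma>0$.
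\item This order is sharp jointly in $k$, $\sigma\in[0,1/2]$ and $c_2\in[0,L]$.
For each horizon and each memory size $m\ge2$, the actual FDGM-AA iterates attain
it on a six-node instance, together with the corresponding bound on the primal
distance (Theorem~\ref{thm:lower}).
\item For $m=2$ and $\sigma=c_2=0$, the exponent $1/3$ is attained, up to a
logarithmic factor, for all large $k$ on one fixed problem over a periodic
network. On this problem the dual iterates do not converge
(Theorem~\ref{thm:fixed}).
\end{enumerate}

Some ingredients come from earlier work. The use of cocoercivity in place of step
lengths appears in the analysis of exact block minimization \cite{Hong}. Our
examples build on the classical two-cycle of Newton's method, and the scalar
function in the first one is a variant of the one in \cite{MaiJ}. Nonconvergent
iterates of other descent methods on smooth convex functions are constructed in
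\cite{BoltePauwels}. The new element is a network that keeps supplying an
oscillation with just enough objective value to pass the descent test.

Section~\ref{sec:pre} recalls the problem and the algorithm, and
Section~\ref{sec:step} examines the local step. Section~\ref{sec:conv} gives the
upper bound, Section~\ref{sec:lower} gives the examples, and
Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\textbf{Notations and definitions:} We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $[x,y]$ for
the segment between two vectors, and $t_+=\max\{t,0\}$. A function is
\emph{$L$-smooth} if its gradient is $L$-Lipschitz. A convex $L$-smooth function
$\gamma$ on $\R^d$ satisfies the cocoercivity inequality
\begin{equation}\label{eq:coco}
\gamma(w)-\gamma(w')-\langle\nabla\gamma(w'),w-w'\rangle
\ge\frac1{2L}\|\nabla\gamma(w)-\nabla\gamma(w')\|^2 .
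\end{equation}
Conversely, values and gradients that are prescribed on an arbitrary subset of
$\R^d$ and satisfy \eqref{eq:coco} for all pairs of its points are those of a
convex $L$-smooth function on $\R^d$ \cite[Theorem 1.3]{Azagra}.

\section{Consensus Optimization and Preliminaries}\label{sec:pre}

This section fixes the setting, which is that of \cite{LiuWu}, and describes
FDGM-AA.

\subsection{Consensus optimization and its Fenchel dual}

The nodes $\mc V=\{1,\dots,n\}$ minimize $\sum_{i}f_i(x_i)$ subject to
$x_1=\dots=x_n$, where $f_i:\R^d\to\R\cup\{+\infty\}$. At iteration $k$ they
communicate over an undirected graph $(\mc V,\mc E^k)$, in which node $i$ has
neighbor set $\mc N_i^k$.

\begin{assum}\label{as:f}
Every $f_i$ is closed and $(1/L)$-strongly convex, and
$\bigcap_i\operatorname{dom}f_i$ has an interior point.
\end{assum}

\begin{assum}[$B$-connectivity]\label{as:B}
For every $k\ge0$, the edges
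$\tilde{\mc E}^k=\mc E^k\cup\dots\cup\mc E^{k+B-1}$ form a connected graph on
$\mc V$.
\end{assum}

Let $\eta$ be the largest degree, and $\underline\lambda$ the smallest nonzero
Laplacian eigenvalue, among the graphs $(\mc V,\tilde{\mc E}^{tB})$, $t\ge0$. With
$d_i$ the convex conjugate of $f_i$, the dual problem is
\begin{equation}\label{eq:dual}
\operatorname*{minimize}_{\mb w\in\R^{nd}}\ D(\mb w)=\sum_{i\in\mc V}d_i(w_i)
\qquad\text{subject to}\quad\sum_{i\in\mc V}w_i=0 .
\end{equation}
We use the following consequences of Assumption~\ref{as:f} from \cite{WuLu}. Each
$d_i$ is convex and $L$-smooth. A feasible $\mb w^\star$ is optimal if and only if
all $\nabla d_i(w_i^\star)$ are equal, and then
$\mb x^\star=\nabla D(\mb w^\star)$ is the primal solution. For a feasible
$\mb w^0$, the set $S_0$ of feasible $\mb w$ with $D(\mb w)\le D(\mb w^0)$ is
compact. We denote its diameter by $R_0$ and the optimal value of \eqref{eq:dual}
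by $D^\star$.

\subsection{FDGM-AA}

The method starts at a feasible $\mb w^0$. Its primal iterates are
$x_i^k=\nabla d_i(w_i^k)$, and its dual error is $\Delta^k=D(\mb w^k)-D^\star$.
Every edge $\{i,j\}\in\mc E^k$ selects a step $\delta_{ij}^k=-\delta_{ji}^k$, and
\begin{equation}\label{eq:update}
w_i^{k+1}=w_i^k+\sum_{j\in\mc N_i^k}h_{ij}^k\,\delta_{ij}^k .
\end{equation}
In the notation of \cite{LiuWu}, $\delta_{ij}^k=w_{ij}^{k+1/2}-w_i^k$. The weights
satisfy
\begin{equation}\label{eq:weights}
h_{ij}^k=h_{ji}^k\ge\underline h>0,\qquad
h_{ii}^k:=1-\sum_{j\in\mc N_i^k}h_{ij}^k\ \ge\ \sigma\ \ge\ 0 .
\end{equation}
We call $h_{ii}^k$ the \emph{self-weight}. The condition imposed in \cite{LiuWu}
is \eqref{eq:weights} with $\sigma=0$. It allows, for example, pairwise gossip
with unit weights.

The gradient mismatch on an edge and the local decrease of a step $\delta$ are
\[
g_{ij}^k=x_i^k-x_j^k,\qquad
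q_{ij}^k(\delta)=d_i(w_i^k)+d_j(w_j^k)-d_i(w_i^k+\delta)-d_j(w_j^k-\delta).
\]
FDGM always takes the \emph{gradient step} $-\beta g_{ij}^k$, where
$\beta\in(0,1/L)$. FDGM-AA uses the set $\mc I\ni k$ of the last $m$ iterations at
which the edge was active, or all of them if there are fewer. We allow $m=\infty$,
and we call $w_i^t$, $t\in\mc I$, the \emph{samples} of node $i$ on this edge. The
method solves
\begin{equation}\label{eq:AA}
\begin{array}{ll}
\displaystyle\operatorname*{minimize}_{\alpha,\alpha'}&
\displaystyle\|r\|^2,\quad\text{where } r=\sum_{t\in\mc I}(\alpha_tx_i^t-\alpha'_tx_j^t),\\[3mm]
\text{subject to}&
\displaystyle\sum_{t\in\mc I}(\alpha_tw_i^t+\alpha'_tw_j^t)=w_i^k+w_j^k,\qquad
\sum_{t\in\mc I}\alpha_t=\sum_{t\in\mc I}\alpha'_t=1,
\end{array}
\end{equation}
and forms the \emph{proposal}
$\bar\delta=\sum_{t\in\mc I}\alpha_tw_i^t-w_i^k-\beta r$. It sets
$\delta_{ij}^k=\bar\delta$ if the safe-guard
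\begin{equation}\label{eq:guard}
q_{ij}^k(\bar\delta)\ \ge\ \max\big\{c_1\|g_{ij}^k\|^2,\ 2c_2\|\bar\delta\|^2\big\}
\end{equation}
holds, and takes the gradient step otherwise. Here $2\|\bar\delta\|^2$ is the
squared step length of the two nodes together. In \cite{LiuWu} both constants are
positive. We keep $c_1>0$ and allow $c_2\ge0$.

Smoothness gives $q_{ij}^k(-\beta g_{ij}^k)\ge\beta(1-\beta L)\|g_{ij}^k\|^2$.
Hence, as in \cite[Lemma 1]{LiuWu}, the selected step satisfies
\begin{equation}\label{eq:descent}
q_{ij}^k(\delta_{ij}^k)\ge\max\big\{\theta_1\|g_{ij}^k\|^2,\ 2\theta_2\|\delta_{ij}^k\|^2\big\},
\end{equation}
where $\theta_1=\min\{\beta(1-\beta L),c_1\}$ and
$\theta_2=\min\{(1/\beta-L)/2,c_2\}$. This holds however the proposals are
generated.

\section{The Local Step and Its Safe-guard}\label{sec:step}

This section gives a lemma for computing Anderson proposals, and uses it to show
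what is lost by taking $c_2>0$.

\begin{lem}\label{lem:model}
Let $\{i,j\}\in\mc E^k$. For $l\in\{i,j\}$, put
$U_l=\spn\{w_l^t-w_l^k:t\in\mc I\}$, and suppose that some affine map $G_l$
satisfies $G_l(w_l^t)=x_l^t$ for all $t\in\mc I$. Then every solution of
\eqref{eq:AA} gives a proposal $\bar\delta=u-\beta r(u)$, where
\[
r(u)=G_i(w_i^k+u)-G_j(w_j^k-u)
\]
and $u$ minimizes $\|r(u)\|$ over $U_i\cap U_j$. In particular, if
$U_i\cap U_j=\{0\}$, then the edge takes the gradient step.
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

The maps $G_i,G_j$ always exist when $m=2$.

\begin{prop}\label{prop:limit}
Let two nodes be joined at all times by an edge of weight $1/2$. Let
$d_1(a,b)=d_2(a,b)=(\nu a^2+Lb^2)/2$ with $0<\nu\le\min\{L,1/(4c_1)\}$, and let
$w_1^0=-w_2^0=(1,0)$.
\begin{enumerate}
\item If $c_2>0$, then $\Delta^k\le\Delta^0/4$ requires $k\ge\theta_2/(2\nu)$,
whatever the proposals are.
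\item If $c_2=0$ and $m\ge2$, then FDGM-AA satisfies $\Delta^k\le4^{1-k}\Delta^0$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix A.
\end{proof}

So with a fixed $c_2>0$, no extrapolation rule improves on the order $1/\nu$ of
the iteration count of FDGM in this example. With $c_2=0$ the count does not depend
on $\nu$.

\begin{rem}\label{rem:cheap}
The pseudocode of \cite{LiuWu} uses a cheaper sufficient condition for
\eqref{eq:guard}, in which $q_{ij}^k(\bar\delta)$ is replaced by its lower bound
$-\langle g_{ij}^k,\bar\delta\rangle-L\|\bar\delta\|^2$. That test forces
$\|\bar\delta\|\le\|g_{ij}^k\|/L$. Even when $c_2=0$, it therefore implies
\eqref{eq:guard} with $c_1L^2/2$ in place of $c_2$, and it is subject to
Proposition~\ref{prop:limit}(1). Our upper bound also holds for the cheaper test.
Our lower bounds are for \eqref{eq:guard}, which is the form that can admit long
steps.
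\end{rem}

\section{Convergence Analysis}\label{sec:conv}

This section bounds the error for all $c_2\ge0$ and $\sigma\ge0$. Define
\[
\varrho=\sigma+\sqrt{2\theta_1\theta_2},\qquad
\tau_1=\frac3{\underline h\theta_1}+\frac{6\eta BL}{\varrho},\qquad
\tau_2=\frac{3\big(1/\underline h+\eta\sqrt{nB^3}\big)}{\underline\lambda\,\theta_1L},
\]
with $\tau_1=+\infty$ if $\varrho=0$.

\begin{thm}\label{thm:upper}
Suppose that Assumptions \ref{as:f} and \ref{as:B} hold. Let $\{\mb w^k\}$ start at
a feasible point and satisfy \eqref{eq:update}, \eqref{eq:weights} and
\eqref{eq:descent}. Then $\|\mb x^k-\mb x^\star\|^2\le2L\Delta^k\le L^2R_0^2$ for
all $k\ge0$, and for all $k\ge B$,
\begin{equation}\label{eq:upper}
\Delta^k\le R_0^2\,\min\left\{\frac{\tau_1}{\underline\lambda\lfloor k/B\rfloor},\ \
L\left(\frac{\tau_2^2}{3\lfloor k/B\rfloor}\right)^{1/3}\right\}.
\end{equation}
In particular, there is a constant $C$, depending only on $n$, $B$, $\underline h$,
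$\beta L$ and $c_1L$, such that for all $c_2\in[0,L]$ and $k\ge1$,
\begin{equation}\label{eq:rate}
\Delta^k\le\frac{C\,LR_0^2}{k^{1/3}+(\sigma+\sqrt{c_2/L})\,k}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

The bound of \cite{LiuWu} has $3\eta BL^2/\theta_2$ where $\tau_1$ has
$6\eta BL/\varrho$. Theorem~\ref{thm:upper} also suggests a simple change to the
algorithm: halve the weights, so that $\sigma=1/2$, and use \eqref{eq:guard} with
$c_2=0$. This version keeps the $O(1/k)$ dual rate and the $O(1/\sqrt k)$ rate of
the primal distance, and it has the unbounded speed-up of
Proposition~\ref{prop:limit}.

\section{Lower Bounds}\label{sec:lower}

This section shows that the order of \eqref{eq:rate} cannot be improved. Both
examples have six nodes, and every $\mc E^k$ is one of the three matchings
\[
\mc M_0=\{\{1,2\}\},\qquad
\mc M_{+}=\{\{1,3\},\{2,4\}\},\qquad
\mc M_{-}=\{\{1,5\},\{2,6\}\},
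\]
whose union is a spanning tree. At every iteration that we use, all solutions of
\eqref{eq:AA} give the same proposal, so the results do not depend on how ties are
broken.

\begin{thm}\label{thm:lower}
Let $L>0$, $\beta\in(0,1/L)$ and $c_1>0$. There is a constant $\kappa>0$, depending
only on $\beta L$ and $c_1L$, with the following property. For every
$m\in\{2,3,\dots,\infty\}$, $\sigma\in[0,1/2]$, $c_2\in[0,L]$ and integer $K\ge1$,
there are a problem with $n=6$ and $d=3$ satisfying Assumption~\ref{as:f}, a
network satisfying Assumption~\ref{as:B} with $B=6$, and a feasible non-optimal
$\mb w^0$, for which FDGM-AA with safe-guard \eqref{eq:guard} and edge weights
$1-\sigma$ satisfies
\begin{equation}\label{eq:lower}
\min\Big\{\Delta^K,\ \frac{\|\mb x^K-\mb x^\star\|^2}{L}\Big\}\ \ge\
\frac{\kappa\,LR_0^2}{K^{1/3}+(\sigma+\sqrt{c_2/L})\,K}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix C.
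\end{proof}

For $\sigma=c_2=0$ and this class of networks, the worst-case dual error is
therefore $\Theta(LR_0^2K^{-1/3})$ and the worst-case primal distance is
$\Theta(LR_0K^{-1/6})$. On the same instance, with the same weights and step-size,
FDGM has dual error $O(LR_0^2/K)$ \cite{WuLu}. Acceleration thus increases the
error by a factor of order at least $K^{2/3}$.

\begin{rem}
By convexity, a gradient step has local decrease at most $\beta\|g_{ij}^k\|^2$.
Theorem~\ref{thm:lower} allows $c_1\ge\beta$. So the slowdown occurs even though,
on every edge and at every iteration, the selected step solves the local problem at
least as well as the gradient step from the same point.
\end{rem}

The mechanism is as follows. Nodes 3 and 4 have gradients near $+1$ in the first
coordinate, and nodes 5 and 6 have gradients near $-1$. The subproblem of nodes 1
and 2 has a valley of length about $1/\varepsilon$. Along it their gradients differ
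by only $O(\varepsilon)$, while their common first coordinate runs from $-1$ to
$+1$. The Anderson step jumps from one end of the valley to the other, and the
network then connects the pair to the nodes with which it already agrees. Hence no
active edge sees a large mismatch. Each jump needs a decrease of order
$\varepsilon^2$ only, and the outer nodes can supply this for about
$\varepsilon^{-3}$ iterations while moving a distance $1/\varepsilon$. During this
time $\Delta^k/R_0^2$ remains of order $\varepsilon$, which gives the exponent
$1/3$.

The instance in Theorem~\ref{thm:lower} depends on $K$. The next result shows that
the slowdown can also persist forever.

\begin{thm}\label{thm:fixed}
Let $L>0$, $\beta\in(0,1/L)$, $c_1>0$, $c_2=0$ and $m=2$. Let the network repeat
$\mc M_+,\mc M_0,\mc M_0,\mc M_-,\mc M_0,\mc M_0$ with unit weights. There are a
problem with $d=3$ satisfying Assumption~\ref{as:f}, a feasible $\mb w^0$ and a
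constant $\kappa'>0$ such that FDGM-AA with safe-guard \eqref{eq:guard} satisfies,
for all sufficiently large $k$,
\[
\Delta^k\ge\frac{\kappa'}{k^{1/3}\log^2k},\qquad
\|\mb x^k-\mb x^\star\|\ge\frac{\kappa'}{k^{1/3}\sqrt{\log k}} .
\]
Moreover, the sequence $\{\mb w^k\}$ does not converge.
\end{thm}
\begin{proof}
See Appendix D.
\end{proof}

Consequently, the $O(1/k)$ dual rate and the $O(1/\sqrt k)$ primal distance rate of
\cite{LiuWu} both fail at $c_2=0$, even with problem-dependent constants.

\section{Conclusion}\label{sec:conc}

This paper has determined how the worst-case dual error and primal distance of
FDGM-AA, with the function-value safe-guard, depend on the iteration count, the
step-length constant and the self-weight. A positive value of either of the last
two gives an $O(1/k)$ dual rate, and the self-weight does so without excluding long
steps. With neither, the worst-case dual rate is $\Theta(k^{-1/3})$. We have not
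optimized the dependence on $n$ and $B$, and the examples assume that \eqref{eq:AA}
is solved exactly and without regularization. It remains open whether
Theorem~\ref{thm:fixed} extends to $m>2$, and whether the primal exponent $1/6$ can
occur on one fixed problem.

\section*{Appendix A: Proofs of Lemma \ref{lem:model} and Proposition \ref{prop:limit}}

\textbf{Lemma \ref{lem:model}.} The affine combinations of the samples of node $l$
fill $w_l^k+U_l$. The constraints of \eqref{eq:AA} therefore say that
$\sum_t\alpha_tw_i^t=w_i^k+u$ and $\sum_t\alpha'_tw_j^t=w_j^k-u$ for some
$u\in U_i\cap U_j$, and every such $u$ occurs. Affine maps preserve affine
combinations, so $r=r(u)$. If $U_i\cap U_j=\{0\}$, then
$\bar\delta=-\beta g_{ij}^k$, and both outcomes of the test \eqref{eq:guard} give
the gradient step.

\textbf{Proposition \ref{prop:limit}.} Here $D^\star=0$ and $\Delta^0=\nu$. By
convexity and \eqref{eq:descent},
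\[
\Delta^t-\Delta^{t+1}\ge\tfrac12q_{12}^t(\delta_{12}^t)\ge\theta_2\|\delta_{12}^t\|^2
\ge\theta_2\|\mb w^{t+1}-\mb w^t\|^2 .
\]
For $c_2>0$, the Cauchy--Schwarz inequality gives
$\|\mb w^k-\mb w^0\|^2\le k\nu/\theta_2$. If $\Delta^k\le\nu/4$, then the first
coordinates of both nodes have modulus at most $1/2$, so
$\|\mb w^k-\mb w^0\|^2\ge1/2$. This proves (1).

For (2), iteration $0$ is a nonzero gradient step. From then on,
$w_1^k=-w_2^k=(a,0)$ with $a>0$, and $U_1=U_2$ is the first coordinate axis. By
Lemma~\ref{lem:model}, the proposal is $(-a,0)$. It is accepted, because its local
decrease is $\nu a^2\ge4c_1\nu^2a^2=c_1\|g_{12}^k\|^2$. So $a$ is halved at every
iteration $k\ge1$.

\section*{Appendix B: Proof of Theorem \ref{thm:upper}}

We first bound the change of the gradients in one iteration, and then sum over $B$
iterations. Put $e^k=\Delta^k-\Delta^{k+1}$ and
$\zeta^k=\|\mb x^{k+1}-\mb x^k\|^2$.

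\textbf{Part 1: one iteration.} By \eqref{eq:update}, $w_i^{k+1}$ is the convex
combination of $w_i^k$ and the points $w_i^k+\delta_{ij}^k$ with weights $h_{ii}^k$
and $h_{ij}^k$. Apply \eqref{eq:coco} to $d_i$ at each of these points with
$w'=w_i^{k+1}$, and take the same combination. The linear terms cancel, so
\[
h_{ii}^kd_i(w_i^k)+\sum_{j\in\mc N_i^k}h_{ij}^kd_i(w_i^k+\delta_{ij}^k)
\ge d_i(w_i^{k+1})+\frac{\sigma}{2L}\|x_i^{k+1}-x_i^k\|^2 .
\]
Summing over $i$ yields
\begin{equation}\label{eq:B1}
e^k\ge\sum_{\{i,j\}\in\mc E^k}h_{ij}^k\,q_{ij}^k(\delta_{ij}^k)+\frac{\sigma\zeta^k}{2L}.
\end{equation}
Hence $e^k\ge0$ and $\mb w^k\in S_0$. Since $\mb x^\star$ is orthogonal to the
feasible subspace, \eqref{eq:coco} and smoothness give
$\|\mb x^k-\mb x^\star\|^2\le2L\Delta^k\le L^2R_0^2$.

Next apply \eqref{eq:coco} to $D$ with $w=\mb w^{k+1}$ and $w'=\mb w^k$. Since
$e^k\ge0$,
\begin{equation}\label{eq:B2}
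\frac{\zeta^k}{2L}\le-\langle\mb x^k,\mb w^{k+1}-\mb w^k\rangle
\le\sum_{\{i,j\}\in\mc E^k}h_{ij}^k\|g_{ij}^k\|\,\|\delta_{ij}^k\| .
\end{equation}
We estimate the last sum in two ways. The geometric mean of the two terms in
\eqref{eq:descent} gives
$q_{ij}^k(\delta_{ij}^k)\ge\sqrt{2\theta_1\theta_2}\,\|g_{ij}^k\|\|\delta_{ij}^k\|$.
With \eqref{eq:B1} and \eqref{eq:B2}, this shows
\begin{equation}\label{eq:B3}
\varrho\,\zeta^k\le2Le^k .
\end{equation}
On the other hand, moving only $w_i^k$ and $w_j^k$ by $\pm\delta_{ij}^k$ gives a
point of $S_0$, so $\|\delta_{ij}^k\|\le R_0/\sqrt2$. The edge weights sum to at
most $n/2$, and \eqref{eq:descent} and \eqref{eq:B1} give
\begin{equation}\label{eq:B4}
\sum_{\{i,j\}\in\mc E^k}h_{ij}^k\|g_{ij}^k\|^2\le e^k/\theta_1 .
\end{equation}
The Cauchy--Schwarz inequality in \eqref{eq:B2}, together with $L\theta_1\le1$, now
yields
\begin{equation}\label{eq:B5}
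\zeta^k\le LR_0\sqrt{ne^k/\theta_1}\le R_0\sqrt{nLe^k}\,/\,\theta_1 .
\end{equation}

\textbf{Part 2: $B$ iterations.} This part follows the window argument of
\cite{WuLu,LiuWu}. Let $k$ be a multiple of $B$ and $E=\Delta^k-\Delta^{k+B}$. We
may assume $\Delta^{k+B}>0$. Each $\{i,j\}\in\tilde{\mc E}^k$ is active at some
$t\in[k,k+B-1]$, so
\[
\|x_i^k-x_j^k\|^2\le3\|g_{ij}^t\|^2
+3B\sum_{l=k}^{k+B-1}\big(\|x_i^{l+1}-x_i^l\|^2+\|x_j^{l+1}-x_j^l\|^2\big).
\]
Let $P$ be the orthogonal projection onto the feasible subspace. The left-hand
sides sum to at least $\underline\lambda\|P\mb x^k\|^2$, and convexity gives
$\Delta^k\le R_0\|P\mb x^k\|$. With \eqref{eq:B4} we obtain
\begin{equation}\label{eq:B6}
\frac{\underline\lambda(\Delta^k)^2}{R_0^2}\le\frac{3E}{\underline h\theta_1}
+3\eta B\sum_{l=k}^{k+B-1}\zeta^l .
\end{equation}
If $\varrho>0$, then \eqref{eq:B3} bounds the right-hand side by $\tau_1E$, and so
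\[
\frac1{\Delta^{k+B}}-\frac1{\Delta^k}\ge\frac{E}{(\Delta^k)^2}
\ge\frac{\underline\lambda}{\tau_1R_0^2}.
\]
For any $\varrho$, \eqref{eq:B5} gives $\sum_l\zeta^l\le R_0\sqrt{nBLE}/\theta_1$,
and $E\le LR_0^2$ gives $E\le R_0\sqrt{LE}$. So the right-hand side of
\eqref{eq:B6} is at most $\underline\lambda L\tau_2R_0\sqrt{LE}$. In terms of
$y_k=\Delta^k/(LR_0^2)$, this reads $y_k-y_{k+B}\ge y_k^4/\tau_2^2$. By convexity
of $y\mapsto y^{-3}$,
\[
y_{k+B}^{-3}-y_k^{-3}\ge3y_k^{-4}(y_k-y_{k+B})\ge3/\tau_2^2 .
\]
Summing the two recursions and using the monotonicity of $\Delta^k$ proves
\eqref{eq:upper}.

Finally, $\eta$ and $1/\underline\lambda$ are bounded in terms of $n$, and
$\theta_1L$ depends only on $\beta L$ and $c_1L$. For $c_2\le L$ we have
$\theta_2\ge c_2\min\{1,(1-\beta L)/(2\beta L)\}$. Also $\sigma+\sqrt{c_2/L}\le2$.
So \eqref{eq:upper} implies \eqref{eq:rate} for $k\ge B$, and
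$\Delta^k\le LR_0^2$ covers $k<B$.

\section*{Appendix C: Proof of Theorem \ref{thm:lower}}

We write points of $\R^3$ as $w=(a,b,p)$, with unit vectors
$\mb e_a,\mb e_b,\mb e_p$, and put $J=\operatorname{diag}(1,-1,1)$. Two reductions
are used here and in Appendix D.

\emph{Scaling.} Replacing $(d_i,L,\beta,c_1,c_2)$ by
$(\mu d_i,\mu L,\beta/\mu,c_1/\mu,\mu c_2)$, where $\mu>0$, leaves the dual
iterates unchanged and multiplies both sides of \eqref{eq:lower} by $\mu$. So we
may fix $L$ at any convenient value.

\emph{Completion.} Suppose that the method is run on convex $(L-1)$-smooth
functions $\hat d_i$, and that during the iterations of interest it evaluates them
only in the ball $\|w\|\le M$. Then
\begin{equation}\label{eq:complete}
d_i(w)=\hat d_i(w)+\tfrac12(\|w\|-M)_+^2
\end{equation}
gives the same iterations. This function is convex, $L$-smooth and of superlinear
growth. Its conjugate $f_i$ is therefore $(1/L)$-strongly convex and finite
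everywhere, so Assumption~\ref{as:f} holds.

\textbf{Part 1: the instance.} Take $L=5$, and put
\[
h=1-\sigma,\quad \omega=K^{-2/3}+\sigma+\sqrt{c_2/L},\quad A=90+9c_1,\quad
\phi=\min\{A\omega,1/2\},\quad \Lambda=K\phi .
\]
The denominator in \eqref{eq:lower} is $K\omega$. Assume first that
$A\omega\le1/2$; the other case is treated in Part 4. Let
\[
\varepsilon=\sqrt\omega,\qquad v=(1,\varepsilon,0),\qquad T=1+\phi/(h\beta),\qquad
\xi=\sqrt\Lambda .
\]
Since $\phi=A\varepsilon^2$, $\sigma\le\varepsilon^2$ and $c_2\le5\varepsilon^4$,
we have
\begin{equation}\label{eq:C0}
3\sigma+\varepsilon^2\le\phi/2\le1/4,\qquad
\max\{9c_1\varepsilon^2,\ 18c_2/\varepsilon^2\}\le\phi .
\end{equation}
Let $\psi$ be the even convex function with $\psi(0)=0$ and
\[
\psi'(z)=2z\ \text{ on }[0,\tfrac12],\qquad
\psi'(z)=1\ \text{ on }[\tfrac12,1],\qquad
\psi'(z)=\tfrac12(z+1)\ \text{ on }[1,\infty).
\]
Define
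\begin{align*}
\hat d_1(w)&=\psi(\langle v,w\rangle)+\tfrac12p^2,\\
\hat d_3(w)&=\max_{x\in[Tv,\ \xi\mb e_p]}\ \langle w,x\rangle-\tfrac12\|x\|^2,\qquad
\hat d_5(w)=\max_{x\in[-Tv,\ \xi\mb e_p]}\ \langle w,x\rangle-\tfrac12\|x\|^2,
\end{align*}
and $\hat d_{i+1}(w)=\hat d_i(Jw)$ for $i=1,3,5$. All six functions are convex and
$4$-smooth, because $\|v\|^2\le2$. The gradients of $\hat d_3$ and $\hat d_5$ are
the projections onto the two segments. In particular,
\begin{equation}\label{eq:C1}
\nabla\hat d_3(yv)=Tv,\qquad\nabla\hat d_5(-yv)=-Tv\qquad\text{for all }y\ge T .
\end{equation}
Start from $w_1^0=\mb e_b/\varepsilon$, $w_3^0=-w_5^0=(T+\Lambda)v$, and
$w_{i+1}^0=Jw_i^0$ for $i=1,3,5$. This point is feasible.

The network consists of \emph{phases} with alternating signs $s=+1,-1,\dots$. A
phase uses $\mc M_s$ once and then $\mc M_0$ once or twice, as specified in Part 2.
That choice is deterministic, so it defines a fixed graph sequence. After iteration
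$K$ we continue with arbitrary phases of this form. Any six consecutive iterations
contain all three matchings, so Assumption~\ref{as:B} holds with $B=6$.

\textbf{Part 2: the iterates.} We show by induction that for $k\le K$:
\begin{itemize}
\item[(i)] $w_{i+1}^k=Jw_i^k$ for $i=1,3,5$, and $w_3^k=yv$, $w_5^k=-y'v$ with
$y,y'\in[T+(K-k)\phi,\ T+\Lambda]$.
\item[(ii)] $w_1^k=(a,b,0)$, and with $z=\langle v,w_1^k\rangle$,
\[
\begin{array}{lll}
a=(1-s)\phi/2,&\ sz\in[1-3\sigma,\,1]&\ \text{at the first iteration of a phase of sign }s,\\
a=(1+s)\phi/2,&\ sz\in[1+\phi/2,\,2]&\ \text{at its other iterations.}
\end{array}
\]
\end{itemize}
Both statements hold at $k=0$.

\emph{First iteration of a phase.} Node 1 meets node $j=3$ if $s=1$, and node $j=5$
if $s=-1$. On this edge, all samples of node 1 have the same $a$ and $p$ and the
gradient $sv$. All samples of node $j$ lie in $\spn\{v\}$ and have the gradient
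$sTv$ by \eqref{eq:C1}. Lemma~\ref{lem:model} applies with constant maps, and
$U_1\cap U_j\subseteq\spn\{\mb e_b\}\cap\spn\{v\}=\{0\}$. So the edge takes the
gradient step. It adds $sh\beta(T-1)v=s\phi v$ to $w_1$ and subtracts the same
vector from $w_j$. The other edge of $\mc M_s$ takes the mirror image of this step.
By \eqref{eq:C0}, the new state has $a=(1+s)\phi/2$ and
\begin{equation}\label{eq:C2}
sz\in[1+\phi-3\sigma,\ 1+2\phi]\subseteq[1+\phi/2+\varepsilon^2,\ 2].
\end{equation}

\emph{Iterations on $\{1,2\}$.} Here
$g_{12}^k=\psi'(z)(v-Jv)=2\varepsilon\psi'(z)\mb e_b$, so
$0<\|g_{12}^k\|\le3\varepsilon$. By (ii), every sample of node 1 on this edge has
either $a=\phi$ and $z\ge1$, or $a=0$ and $z\le-1$. In both cases $\psi'(z)$ equals
the value of the affine function
\[
\ell(w)=\tfrac12\big(\langle v,w\rangle-1\big)+a/\phi .
\]
So Lemma~\ref{lem:model} applies, for every $m$, with $G_1(w)=\ell(w)v$ and
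$G_2(w)=\ell(Jw)Jv$. We have $U_2=JU_1\subseteq\spn\{\mb e_a,\mb e_b\}$ and
\[
r(u)=\ell(w_1^k+u)\,v-\ell(w_1^k-Ju)\,Jv .
\]
There are two possibilities.

(a) Suppose that $\mb e_b\notin U_1$. Then samples with the same $a$ coincide. So
$U_1$ is either $\{0\}$ or the line spanned by the difference of a sample with
$a=\phi$ and a sample with $a=0$. This difference has $a$-component $\phi>0$ and
$b$-component at least $(2-\phi)/\varepsilon>0$, so it is not parallel to its image
under $J$. Thus $U_1\cap U_2=\{0\}$, and the edge takes the gradient step. This step
changes only $b$, and it lowers $sz$ by a positive amount of at most
$3\beta\varepsilon^2\le\varepsilon^2$. In this case the network uses $\mc M_0$ once
more. Since $m\ge2$, we then have $\mb e_b\in U_1$. So (a) occurs at most once per
phase, and (ii) is preserved by \eqref{eq:C2}.

(b) Suppose that $\mb e_b\in U_1$, so that $\mb e_b\in U_1\cap U_2$. The vectors
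$v$ and $Jv$ are independent. Hence, for $u=(u_a,u_b,0)$, we have $r(u)=0$ if and
only if $\ell(w_1^k+u)=\ell(w_1^k-Ju)=0$. Subtracting these two equations gives
$u_a=0$, and then $u_b=-2\psi'(z)/\varepsilon$. The unique proposal is therefore
\[
\bar\delta=-\frac{z+s}{\varepsilon}\,\mb e_b ,
\]
which moves $z$ to $-s$. It satisfies
\[
q_{12}^k(\bar\delta)=2\big(\psi(z)-\psi(1)\big)\ge2(sz-1)\ge\phi,\qquad
2\|\bar\delta\|^2\le18/\varepsilon^2 ,
\]
so it is accepted by \eqref{eq:C0}. After \eqref{eq:update}, the new value
$z^+=\sigma z-(1-\sigma)s$ satisfies $-sz^+\in[1-3\sigma,1]$, and $a$ is unchanged.
The phase ends here, and (ii) holds for the next one.

In both (a) and (b) the step is parallel to $\mb e_b$, so $w_2=Jw_1$ is preserved.
This completes the induction.

\textbf{Part 3: the error and the level set.} Consider the feasible point
\[
w_1^\star=w_2^\star=\xi\mb e_p,\qquad
w_3^\star=w_4^\star=(-2\Lambda,0,-\xi/2),\qquad
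w_5^\star=w_6^\star=(2\Lambda,0,-\xi/2).
\]
Since
$\langle w_3^\star-\xi\mb e_p,\,Tv-\xi\mb e_p\rangle=-2\Lambda T+\frac32\Lambda<0$,
we have $\nabla\hat d_3(w_3^\star)=\xi\mb e_p$. The same computation applies to
nodes 4, 5 and 6, and nodes 1 and 2 also have gradient $\xi\mb e_p$. So
$\mb w^\star$ minimizes $\sum_i\hat d_i(w_i)$ over the feasible subspace, with value
$2\cdot\frac12\xi^2-4\xi^2=-3\Lambda$.

Below, the constants in $O(\cdot)$ depend only on $\beta$. We have
\begin{equation}\label{eq:C3}
1\le T\le1+1/\beta,\qquad 1\le1/\varepsilon\le2\Lambda ,
\end{equation}
where the last inequality follows from $\varepsilon^3\ge1/K$. By (i) and (ii), all
$w_i^k$ with $k\le K$ have norm $O(\Lambda)$. So do the points $w_i^\star$. So do
the trial points in \eqref{eq:guard}, because every proposal equals the selected
step and $h\ge1/2$. Apply \eqref{eq:complete} with a radius $M=O(\Lambda)$ that
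covers all these points. Then $\mb w^\star$ remains optimal, $D^\star=-3\Lambda$,
and $x_i^\star=\xi\mb e_p$.

Every $d_i(w_i^K)$ is nonnegative, and every $x_i^K$ has zero $p$-component. Hence
\[
\Delta^K\ge3\Lambda,\qquad\|\mb x^K-\mb x^\star\|^2\ge6\Lambda .
\]
Every $\mb w\in S_0$ satisfies
\[
\tfrac12\sum_i(\|w_i\|-M)_+^2=D(\mb w)-\sum_i\hat d_i(w_i)\le D(\mb w^0)+3\Lambda=O(\Lambda).
\]
As $\Lambda\ge1/2$, this gives $R_0=O(\Lambda)$. Both errors are therefore at least
a constant times $R_0^2/\Lambda$. Since $\Lambda\le AK\omega$, we obtain
\eqref{eq:lower}.

\textbf{Part 4: the case $A\omega>1/2$.} Now $\phi=1/2$. Use the same formulas for
$v$, $\xi$, $\hat d_i$ and $\mb w^0$, but with $\psi\equiv0$, $\varepsilon=1$ and
$T=\phi/(h\beta)$. Let the network repeat $\mc M_+,\mc M_-,\mc M_0$. By induction,
up to iteration $K$ nodes 1 and 2 have zero gradient, (i) holds, and on each edge
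all samples of node 1 (or node 2) coincide. Indeed, Lemma~\ref{lem:model} then
gives gradient steps only, and in each period these add $\phi v$, $-\phi v$ and $0$
to $w_1$. The bounds \eqref{eq:C3} still hold, so Part 3 applies and completes the
proof.

\section*{Appendix D: Proof of Theorem \ref{thm:fixed}}

We prescribe a trajectory, show that smooth convex functions fit it, and then check
that FDGM-AA follows it. For $s=\pm1$, let
\[
\gamma_s(a,b,p)=\tfrac12(a+sp)^2+\tfrac12p^2\big(27+(b+s)^2\big),
\]
so that
\[
\nabla\gamma_s(a,b,p)=\big(a+sp,\ \ p^2(b+s),\ \ sa+p(28+(b+s)^2)\big).
\]
The Hessian of the second term of $\gamma_s$ in $(b,p)$ has nonnegative diagonal
and determinant $p^2(27-3(b+s)^2)$. So $\gamma_{\pm1}$ are convex on the cube
$[-2,2]^3$, and they are $L_0$-smooth there for an absolute constant $L_0\ge1$. By
scaling, we take $L=L_0+16$.

\textbf{Part 1: the trajectory.} Number the phases of three iterations by
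$t=t_0,t_0+1,\dots$, where $t_0$ is even and sufficiently large in terms of $\beta$
and $c_1$. Phase $t$ has sign $s=(-1)^t$ and uses $\mc M_s,\mc M_0,\mc M_0$. Put
\[
p_t=t^{-1/3}(\log t)^{-1/2},\qquad a_t=Ap_t^3,\qquad A=4(\beta+c_1).
\]
At the three iterations of phase $t$, node 1 will be at
\[
X_t=(-sa_{t-1},\,s,\,p_{t-1}),\qquad Y_t=(sa_t,\,s,\,p_t),\qquad
Z_t=\big(sa_t,\,s(1-4\beta p_t^2),\,p_t\big).
\]
At these points we give $\hat d_1$ the value and gradient of $\gamma_s$. Let
\[
\Phi_t=Y_t-X_t,\qquad W_t=\sum_{l\ge0}\Phi_{t+2l},\qquad
V_t=\nabla\gamma_s(X_t)+\Phi_t/\beta .
\]
The series converges, because $\sum_tp_t^3<\infty$ and $p_t$ decreases. At the
start of phase $t$, the partner of node 1 will be at $W_t$ with gradient $V_t$.
This partner is node 3 for even $t$ and node 5 for odd $t$. Nodes 2, 4 and 6 are
the mirror images under $J$ of nodes 1, 3 and 5, as in Appendix C.

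Let $\pi_t=p_t/(3t)$. As $t\to\infty$, we have $p_t-p_{t+1}=(1+o(1))\pi_t$,
$a_t-a_{t+1}=o(\pi_t)$ and $\pi_t=o(p_t^3)$. Consequently
$\Phi_t-\Phi_{t+2}=o(\pi_t)$, and
\begin{equation}\label{eq:D1}
\begin{split}
\Phi_t&=2Ap_t^3\,\big(s\mb e_a+o(1)\big),\\
X_t-X_{t+2}&=2\pi_t\,\big(\mb e_p+o(1)\big),\\
\Psi_t:=V_t-V_{t+2}&=2\pi_t\,\big(s\mb e_a+32\mb e_p+o(1)\big).
\end{split}
\end{equation}

\textbf{Part 2: existence of $\hat d_1$.} For large $t_0$, every prescribed point
of sign $s$ lies in $[-1,1]^3$ and has $|a|\le p/4$ and $sb\in[3/4,1]$. Moreover,
both $\nabla\gamma_{\pm1}$ have norm at most $1/2$ at every prescribed point.

Let $w,w'$ be prescribed points, let $\gamma$ be either of $\gamma_{\pm1}$, and put
$g=\nabla\gamma(w)-\nabla\gamma(w')$. The function
$\chi=\gamma-\langle\nabla\gamma(w'),\cdot\rangle$ is minimized over $[-2,2]^3$ at
$w'$, and $w-g/L_0$ lies in that cube. Hence
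\[
\chi(w')\le\chi(w-g/L_0)\le\chi(w)-\|g\|^2/(2L_0).
\]
This is \eqref{eq:coco} for $\gamma$ with constant $L_0$, and it settles all pairs
of equal sign.

Now let $w=(a,b,p)$ have sign $s$ and $w'$ have sign $-s$. Then
\[
\gamma_s(w)-\gamma_{-s}(w)=2sap+2sbp^2\ge p^2,\qquad
\|\nabla\gamma_s(w)-\nabla\gamma_{-s}(w)\|^2=4\|(p,\,p^2,\,a+2bp)\|^2\le29p^2 .
\]
Adding the inequality just proved for $\gamma_{-s}$, we get
\begin{align*}
\gamma_s(w)-\gamma_{-s}(w')-\langle\nabla\gamma_{-s}(w'),w-w'\rangle
&\ge\frac{\|\nabla\gamma_s(w)-\nabla\gamma_{-s}(w)\|^2}{29}
+\frac{\|\nabla\gamma_{-s}(w)-\nabla\gamma_{-s}(w')\|^2}{2L_0}\\
&\ge\frac{\|\nabla\gamma_s(w)-\nabla\gamma_{-s}(w')\|^2}{29+2L_0}.
\end{align*}
So the prescribed data satisfy \eqref{eq:coco} with constant $L_0+15=L-1$. By
\cite{Azagra}, they extend to a convex $(L-1)$-smooth function $\hat d_1$.

\textbf{Part 3: existence of $\hat d_3$ and $\hat d_5$.} In this part all indices
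are at least $t_0$ and have one fixed parity. By \eqref{eq:D1} and
$\pi_l=o(p_l^3)$, we have $\Phi_l-\Psi_l=2Ap_l^3(s\mb e_a+o(1))$. For large $t_0$,
it follows that
\begin{equation}\label{eq:D2}
\langle\Psi_j,\Phi_l\rangle\ge\langle\Psi_j,\Psi_l\rangle\qquad\text{for all }j,l .
\end{equation}
The points $W_l$ are distinct, and $W_l-W_{l+2}=\Phi_l$. Assign values $H_l$ to
them such that $H_l-H_{l+2}=\frac12\langle V_l+V_{l+2},\Phi_l\rangle$. For $t<t'$,
telescoping gives
\begin{align*}
H_t-H_{t'}-\langle V_{t'},W_t-W_{t'}\rangle
&=\sum_{t\le l<t'}\Big\langle\tfrac12\Psi_l+\sum_{l<j<t'}\Psi_j,\ \Phi_l\Big\rangle,\\
H_{t'}-H_t-\langle V_t,W_{t'}-W_t\rangle
&=\sum_{t\le l<t'}\Big\langle\tfrac12\Psi_l+\sum_{t\le j<l}\Psi_j,\ \Phi_l\Big\rangle .
\end{align*}
By \eqref{eq:D2}, replacing $\Phi_l$ by $\Psi_l$ does not increase either
right-hand side, and it turns both into $\frac12\|V_t-V_{t'}\|^2$. So
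\eqref{eq:coco} holds with constant $1$. By \cite{Azagra}, the two parities give
convex $1$-smooth functions $\hat d_3$ and $\hat d_5$.

\textbf{Part 4: FDGM-AA follows the trajectory.} Start nodes 1, 3, 5 at
$X_{t_0},W_{t_0},W_{t_0+1}$, and nodes 2, 4, 6 at the mirror images. Feasibility is
restored in Part 5. Since $m=2$, Lemma~\ref{lem:model} applies at every iteration,
and the first use of any edge gives a gradient step. Consider phase $t$, assuming
that the earlier phases went as prescribed.

\emph{First iteration.} If the edge between node 1 and its partner has been used
before, the two sample spaces are spanned by $X_{t-2}-X_t$ and $\Phi_{t-2}$. These
vectors are independent by \eqref{eq:D1}. So the edge takes the gradient step
$\beta(V_t-\nabla\gamma_s(X_t))=\Phi_t$. Node 1 moves to $Y_t$, and its partner
moves to $W_{t+2}$. The other edge takes the mirror image of this step.

\emph{Second iteration.} If $t>t_0$, then $U_1$ is spanned by $Y_t-Z_{t-1}$, whose
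$a$- and $b$-components are both nonzero. Hence $U_1\cap U_2=U_1\cap JU_1=\{0\}$.
The gradient mismatch is $4sp_t^2\mb e_b$, and the gradient step moves node 1 to
$Z_t$.

\emph{Third iteration.} The samples of node 1 are $Y_t$ and $Z_t$, so
$U_1=U_2=\spn\{\mb e_b\}$. We may take $G_2(w)=JG_1(Jw)$. For $u\in U_1$ this gives
$r(u)=(I-J)G_1(Z_t+u)$, which involves only the $b$-component of $G_1$. On the line
through $Y_t$ and $Z_t$, that component is the affine function $p_t^2(b+s)$, whose
only zero is $b=-s$. So the unique proposal moves node 1 to
$(sa_t,-s,p_t)=X_{t+1}$. Its local decrease is
\begin{equation}\label{eq:D3}
2\big(\gamma_s(Z_t)-\gamma_{-s}(X_{t+1})\big)
=4a_tp_t+p_t^2\big((2-4\beta p_t^2)^2-4\big)\ge(4A-16\beta)p_t^4=16c_1p_t^4 .
\end{equation}
The gradient mismatch has norm at most $4p_t^2$, and $c_2=0$, so the proposal is
accepted. Both steps on $\{1,2\}$ are parallel to $\mb e_b$, so they preserve
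$w_2=Jw_1$.

\textbf{Part 5: the rates.} The trajectory is bounded, and every trial point is an
iterate, so we can apply \eqref{eq:complete}. We then replace each $d_i$ by
$d_i(\cdot+w_i^0)$ and each $w_i^k$ by $w_i^k-w_i^0$. The coefficients in
\eqref{eq:AA} sum to one, so this changes no step and no gradient. The starting
point becomes $\mb 0$, which is feasible, and Assumption~\ref{as:f} still holds.

Since $\mb w^k$ is bounded and $\mb x^k\to\mb0$, the gradient of $D$ vanishes at
every cluster point of $\{\mb w^k\}$. Hence $\mb x^\star=\mb0$. Iteration $k$
belongs to phase $t=t_0+\lfloor k/3\rfloor$, in which the $a$-component of $x_1^k$
has modulus at least $3p_t/4$. This proves the primal bound. The weights equal one
and $D$ never increases, so \eqref{eq:D3} gives
\[
\Delta^k\ge16c_1\sum_{l=t+1}^{2t}p_l^4\ge\frac{16c_1t}{(2t)^{4/3}\log^2(2t)},
\]
which proves the dual bound. Finally, the $b$-components of $X_t$ and $X_{t+1}$
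differ by $2$ for every $t$, so $\{\mb w^k\}$ does not converge.

\end{document}
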